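# A characterization of the optimal rates of single-integral divergence estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—The single-integral divergences that can be minimized through a sample mean, with no density estimate, are known to be the Bregman divergences. We determine how much accuracy is lost with any other divergence when every estimator is allowed. We treat integrands that are twice differentiable in the model density, are nondegenerate at the model, and discount regions where the model density is small. The true density need not belong to the model. It is $s$-Hölder on $\mathbb R^d$, is flat near its zeros if $s>2$, and has a nondegenerate best fitting parameter. In the worst case over smooth models with exponential tails, the minimax exponent for this parameter is $1/2$ for a Bregman divergence. For every other divergence it is $\min\{1/2,\ 4s/(4s+d),\ \gamma_A\}$, where $\gamma_A$ is an explicit index computed from fourth differences of the estimating function. In the normal location model, no disparity of the kind considered admits a uniform root-$n$ rate when $s<d$. For the Hellinger distance the exponent is $s/(2s+2d)$, so that rate is out of reach for all $s$ and $d$.**

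***Index Terms*—Bregman divergence, Disparity, Hellinger distance, Minimax rate, Non-kernel divergence.**

## I. Introduction

A minimum divergence procedure aims at the parameter $\theta_g$ whose model density is closest to the true density $g$. When the model is only approximately right, this target depends on the divergence, and robustness is obtained by choosing the divergence well. The Hellinger distance (Beran, 1977) and other disparities (Lindsay, 1994) give attractive targets. In continuous models, however, they are minimized through a kernel estimate of $g$, whose bias becomes serious in several dimensions (Tamura and Boos, 1986). The density power divergence (Basu et al., 1998) needs only a sample mean. Jana and Basu (2019) proved that the single-integral divergences with this structure are exactly the Bregman divergences. Ray et al. (2023) and Kobayashi (2025) have since described related families built from several integrals.

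These results concern the algebraic form of a divergence, whereas the reason for wanting that form is statistical. Jana and Basu argue, in their Remarks 6 and 7, that kernel based procedures deteriorate with the dimension. In their Remark 1 they leave open whether some other empirical construction could do without the kernel. Is the deterioration a defect of the plug-in method, or is it inherent in the divergence? If it is inherent, how large is it?

We answer both questions under the conditions of Section II. Let $g$ have smoothness $s$ in dimension $d$, and let $\gamma^*$ be the supremum of those $\gamma$ for which $\theta_g$ can be estimated at the rate $n^{-\gamma}$, uniformly over regular models and densities. We prove that

$$\gamma^*=\begin{cases}\dfrac12 & \text{for a Bregman divergence},\\[2mm] \min\Big\{\dfrac12,\ \dfrac{4s}{4s+d},\ \gamma_A\Big\} & \text{for any other divergence}.\end{cases}\tag{1}$$

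The index $\gamma_A$ is defined in Section III. The integrand need only be continuous as a function of the true density. In particular, a root-$n$ rate at a single value $s<d/4$ characterizes the Bregman class, with no assumption on how the estimator is built.

For disparities it is $\gamma_A$ that limits the rate, and the loss already occurs in the normal location model. Root-$n$ estimation there requires $s\ge d$. It is possible for $s>d$ with the negative exponential disparity, and for no $s$ with the Hellinger distance.

The closest earlier work concerns the value of an integral functional. The exponent $4s/(4s+d)$ and the threshold $d/4$ for smooth functionals go back, for $d=1$, to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). We borrow the cubic expansion around a pilot estimate from the last two papers. Krishnamurthy et al. (2014) found the same threshold for Rényi type divergences between densities bounded away from zero. Lower bounds by moment matching come from Lepski, Nemirovski and Spokoiny (1999). Han et al. (2020) obtained the exponent $s/(s+d)$ for the entropy when $s\le2$, and Goldenshluger and Lepski (2022) showed that integer and non-integer norms of a density behave differently. For minimum divergence parameters, Kennedy, Balakrishnan and Wasserman (2023) gave sufficient conditions for root-$n$ estimation. To our knowledge, matching bounds for these parameters were not available, even for the Hellinger distance in the normal model.

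## II. General form of the estimation problem

Consider a divergence between densities on $\mathbb R^d$ and the associated function $a$:

$$D(g,f)=\int A(g(x),f(x))\,dx,\qquad a(u,t)=t\,\partial_tA(u,t).$$

We assume throughout that $D$ is *regular* in the following sense.

**(A1)** The functions $A$, $\partial_tA$ and $\partial_t^2A$ are continuous on $[0,\infty)\times(0,\infty)$. Also $A\ge0$ with equality exactly when $u=t$, and $\partial_t^2A(t,t)>0$.

**(A2)** There is $\eta>0$ such that, for every $M$, we have $|a(u,t)|+|t\,\partial_ta(u,t)|\le C_Mt^\eta$ whenever $u,t\le M$.

Condition (A2) says that regions which are improbable under the model receive little weight. It holds for all the robust divergences in Table I. It excludes the Kullback-Leibler divergence and Pearson's chi-square.

Since $a(t,t)=0$, the function $a(\cdot,t)$ is affine for every $t$ exactly when $\partial_tA(u,t)=B''(t)(t-u)$ for a strictly convex $B$. Integration in $t$ shows that this is the Bregman case $A(u,t)=B(u)-B(t)-(u-t)B'(t)$.

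Let $L\ge1$. A model $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is *$L$-regular* if $\Theta$ is a closed ball of radius and dimension at most $L$, the densities are positive and twice continuously differentiable in $\theta$, and

$$f_\theta(x)\le Le^{-|x|/L},\qquad |\sigma_\theta(x)|+|\nabla_\theta\sigma_\theta(x)|\le L(1+|x|)^L,$$

where $\sigma_\theta=\nabla_\theta\log f_\theta$. Up to a term free of $\theta$, the divergence $D(g,f_\theta)$ and its gradient are

$$\ell_g(\theta)=\int\!\!\int_0^{f_\theta(x)}a(g(x),t)\,\frac{dt}{t}\,dx,\qquad \Psi_g(\theta)=\int a(g,f_\theta)\,\sigma_\theta\,dx .\tag{2}$$

For bounded $g\ge0$, the integrands of $\ell_g$, $\Psi_g$ and $\nabla\Psi_g$ are at most $Ce^{-|x|/C}$ in size. Hence $\Psi_g$ is bounded and Lipschitz. Moreover, all three functions change little, uniformly in $\theta$, when $g$ stays bounded and changes little on a large ball.

Fix $s>0$ and write $r=d/s$. Let $\mathcal G(\mathcal F,L)$ consist of the densities $g$ with the following properties.

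**(G1)** The derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**(G2)** $g(y)\le L\{g(x)+|x-y|^s\}$ for all $x,y$.

**(G3)** There is $\theta_g\in\Theta$ with $\Psi_g(\theta_g)=0$ and $\ell_g(\theta)-\ell_g(\theta_g)\ge|\theta-\theta_g|^2/L$ on $\Theta$. Also $|\Psi_g(\theta)|\ge|\theta-\theta_g|/L$ whenever $|\theta-\theta_g|\le1/L$.

For an i.i.d. sample of size $n$ from $g$, put

$$R_n(\mathcal F,L)=\inf_{\hat\theta}\sup_{g\in\mathcal G(\mathcal F,L)}E_g|\hat\theta-\theta_g|,\qquad R_n(L)=\sup_{\mathcal F}R_n(\mathcal F,L).$$

The infimum is over all estimators, and the last supremum is over all $L$-regular models. The exponent in (1) is

$$\gamma^*=\sup\{\gamma\ge0:\ R_n(L)=O(n^{-\gamma})\text{ for every }L\}.$$

Constants $c,C>0$ may depend on $A,s,d,L$ and on other fixed quantities, but not on $n$, $\theta$ or $g$. Bounds on the risk are asserted for all large $n$.

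*Remark 1.* Condition (G3) holds for some $L$ whenever the minimizer is unique and interior and has a nonsingular Hessian. Condition (G2) is a flatness requirement like that of Ray and Schmidt-Hieber (2017). Up to the constant, it holds when $g^{1/s}$ is Lipschitz and is preserved by finite sums. For $s\le2$ it follows from (G1), because $g\ge0$ and $g(y)+g(2x-y)\le2g(x)+C|x-y|^s$.

## III. The roughness index of a divergence

Write $\Delta^k_\delta\phi(u)=\sum_{i=0}^k(-1)^{k-i}\binom ki\phi(u+i\delta)$. Differences of $a$ are taken in its first argument. Put

$$\omega(u,\delta)=\frac{\delta^{2+r}}{u+\delta},\qquad \gamma_0=\min\Big\{\frac12,\ \frac{4s}{4s+d}\Big\}.$$

Roughly, $1/\omega(u,\delta)$ observations are needed to estimate a density of height $u$ at a point to within $\delta$. The *roughness index* $\gamma_A\in[0,\infty]$ is the supremum of those $\gamma\ge0$ such that, for every $M$,

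$$|\Delta_\delta^4a(u,t)|\le C_M\,\omega(u,\delta)^\gamma\qquad(u,t\le M,\ \ 0<\delta\le1).\tag{3}$$

Two families will serve as examples. The $S$-divergences of Ghosh et al. (2017), with powers $p,q>0$, have

$$A=\frac{t^{p+q}}p-\frac{p+q}{pq}u^pt^q+\frac{u^{p+q}}q,\qquad a=\frac{p+q}p\,(t^{p+q}-u^pt^q).\tag{4}$$

The case $p=1$ is the density power divergence. The case $p+q=1$ gives the Cressie and Read (1984) divergences, and $p=q=1/2$ gives the Hellinger distance.

Treating $u\ge\delta$ and $u<\delta$ separately, we get $|\Delta^4_\delta a|\le C\delta^4(u+\delta)^{p-4}$. Thus $\gamma_A\ge\min\{p/(1+r),\,4/(2+r)\}$, and the second term exceeds $\gamma_0$. If $p$ is not an integer, the choice $u=\delta$ shows that $\gamma_A\le p/(1+r)$. If $p$ is an integer, then $\gamma_A>\gamma_0$, since the fourth difference vanishes for $p\le3$.

A *disparity* has $A(u,t)=t\,A(u/t,1)$, so that $a(u,t)=tH(u/t)$. Up to sign and a shift of argument, $H$ is Lindsay's residual adjustment function. We call the disparity *smooth* if $H\in C^2[0,\infty)$ and

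$$(1+y)|H'(y)|+(1+y)^2|H''(y)|\le C.\tag{5}$$

The negative exponential disparity, the symmetric chi-square and the Jensen-Shannon divergence are regular and smooth. Their functions $H$ are $(1+y)e^{1-y}-2$, $\ 1-4y^2/(1+y)^2$ and $\log\{2/(1+y)\}$.

Table I lists what the results of Section IV give for these examples. The rate $n^{-1/2}$ is attained when $s$ exceeds the threshold, and is impossible when $s$ is below it.

**TABLE I. Optimal exponents of some divergences**

| Divergence | $\gamma^*$ | Threshold for $s$ |
|---|---|---|
| Regular Bregman divergence | $1/2$ | $0$ |
| (4), integer $p\ge2$ | $\gamma_0$ | $d/4$ |
| (4), non-integer $p>1/2$ | $\min\{\gamma_0,\ ps/(s+d)\}$ | $\max\{d/4,\ d/(2p-1)\}$ |
| (4), $p\le1/2$ | $ps/(s+d)$ | $\infty$ |
| Hellinger distance | $s/(2s+2d)$ | $\infty$ |
| Smooth regular disparity | $\min\{1/2,\ s/(s+d)\}$ | $d$ |

We need two facts about differences. The first is the theorem of Whitney (1957). If $\phi$ is continuous and $P$ is the cubic that interpolates it at $v,v+\delta,v+2\delta,v+3\delta$, then, with an absolute constant,

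$$\sup_{[v,v+3\delta]}|\phi-P|\le C\sup\{|\Delta^4_{\delta'}\phi(u)|:\ v\le u<u+4\delta'\le v+3\delta\}.\tag{6}$$

The second is a weighted form of Marchaud's inequality (see DeVore and Lorentz, 1993).

**Lemma 1.** *Let $\gamma\ge0$, and let $\beta>0$ be a non-integer. Suppose that for every $M$, all $u\le M$ and all $\delta\le1$,*

$$|\phi(u)|\le C_M,\qquad|\Delta_\delta^k\phi(u)|\le C_M\,\delta^\beta(u+\delta)^{-\gamma}.$$

*Then $|\Delta^j_\delta\phi(u)|\le C'_M\,\delta^{\min(j,\beta)}(u+\delta)^{-\gamma}$ on the same range, for $1\le j\le k$. The new constants depend on $\phi$ only through the old ones.*

*Proof.* We use downward induction on $j$. Let $T$ be the shift by $\delta$. Then $\Delta^j_{2\delta}=(1+T)^j\Delta_\delta^j$, and $(1+T)^j-2^j$ is divisible by $T-1$. Hence

$$|\Delta^j_\delta\phi(u)|\le2^{-j}|\Delta^j_{2\delta}\phi(u)|+C\max_{0\le i<j}|\Delta_\delta^{j+1}\phi(u+i\delta)|.$$

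Iterate this $l$ times, where $1/2<2^l\delta\le1$. The induction hypothesis gives

$$|\Delta^j_\delta\phi(u)|\le C\delta^j+C(u+\delta)^{-\gamma}\sum_{i<l}2^{-ij}(2^i\delta)^{\min(j+1,\beta)}.$$

The sum is geometric with ratio different from one, so it is at most $C\delta^{\min(j,\beta)}$. □

## IV. Results

We first show that it is enough to estimate $\Psi_g$ at one parameter value at a time.

**Lemma 2.** *Let $0<\gamma\le1/2$. Suppose that, for each $\theta$, the vector $\Psi_g(\theta)$ has an estimator with mean squared error at most $Cn^{-2\gamma}$ over a class of densities satisfying (G1) and (G3). Then some estimator satisfies $E_g|\hat\theta-\theta_g|\le C'n^{-\gamma}$ over that class.*

*Proof.* Put $\rho=n^{-\gamma}$, and split the sample into $2J$ equal parts, where $2J\ge L+2$. From the first part form a histogram with a fixed small bin width on a fixed large cube, truncated at $L$. Let $\tilde\theta$ minimize the function $\ell$ of (2) computed from this histogram. By (G1), Hoeffding's inequality, the continuity of $\ell_g$ in $g$, and (G3), we have $|\tilde\theta-\theta_g|\le1/(4L)$ outside an event of exponentially small probability. Since $\Theta$ is bounded, we may ignore that event.

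Let $\hat\Psi(\theta)$ be the coordinatewise median of the estimators from the other $2J-1$ parts. A median errs only if $J$ of its terms do, so Chebyshev's inequality gives

$$P\{|\hat\Psi(\theta)-\Psi_g(\theta)|\ge y\rho\}\le Cy^{-2J}.$$

Take a maximal $\rho$-separated subset of $\Theta$. Let $\hat\theta$ minimize $|\hat\Psi|$ among its points within $1/(2L)$ of $\tilde\theta$. These candidates lie within $1/L$ of $\theta_g$. They include the point $\theta^*$ of the subset nearest to $\theta_g$, for which $|\Psi_g(\theta^*)|\le C\rho$.

Suppose that $|\hat\theta-\theta_g|>y\rho$. By (G3), either $|\hat\Psi(\theta^*)|>y\rho/(2L)$, or $|\hat\Psi(\hat\theta)-\Psi_g(\hat\theta)|\ge|\hat\theta-\theta_g|/(2L)$. For $y\ge1$, at most $C(2^iy)^L$ points of the subset lie within $2^{i+1}y\rho$ of $\theta_g$. For large $y$ the two events therefore have total probability at most

$$Cy^{-2J}+C\sum_{i\ge0}(2^iy)^{L-2J}\le Cy^{-2}.$$

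Integration in $y$ completes the proof. □

**Theorem 1.** *Let $D$ be regular, and let $L$ be arbitrary. If $D$ is a Bregman divergence, then $R_n(L)\le Cn^{-1/2}$. In general, $R_n(L)\le Cn^{-\gamma}$ whenever $0<\gamma\le\gamma_0$ and $\gamma<\gamma_A$.*

*Proof.* In the Bregman case $a$ is affine in $u$, with coefficients of order $t^\eta$. Thus $\Psi_g(\theta)$ is a known constant plus the mean of a bounded function, and Lemma 2 applies.

In the general case, fix $\theta$ and one coordinate $\sigma$ of $\sigma_\theta$. Let $\mathcal B$ be the ball $|x|\le\log^2n$. Its complement contributes $O(1/n)$ to $\Psi_g(\theta)$, so we must estimate $\int_{\mathcal B}a(g,f_\theta)\sigma$. This quantity is bounded. We truncate the final estimator accordingly, and may then ignore events of probability $O(1/n)$.

Define

$$\kappa_1=\frac12,\quad\kappa_2=\frac4{4+r},\quad\kappa_3=\frac{6+4r}{(2+r)^2},\qquad\nu_2=\frac2{4+r},\quad\nu_3=\frac{4+3r}{2(2+r)^2}.$$

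Then $\gamma_0=\min(\kappa_1,\kappa_2)$, $\kappa_3>\kappa_2$, and $\kappa_j>j/(2+r)$ for each $j$. For $j=2,3$, direct calculation gives

$$\nu_j>\frac1{2+r},\qquad2\nu_j+\frac{j-2}{2+r}=\kappa_j,\qquad j-(j-1)r\nu_j=2\kappa_j.\tag{7}$$

*Step 1: a confidence band that narrows where $g$ is small.* The idea of such a pilot estimate is due to Patschkowski and Rohde (2016). Put

$$N=n/\log^2n,\qquad\varepsilon=N^{-1/(1+r)},\qquad U=g+\varepsilon.$$

Let $K$ be a bounded kernel supported in the unit ball that reproduces polynomials of degree below $s$, and let $K_h=h^{-d}K(\cdot/h)$. Let $\hat g_h$ be the kernel estimate from the first half of the sample. Its bias is at most $Ch^s$. By (G2), each summand has variance at most $C(g(x)+h^s)h^{-d}$. Bernstein's inequality shows that, with probability $1-O(1/n)$,

$$|\hat g_h(x)-g(x)|\le C\Big\{h^s+\sqrt{\frac{g(x)+h^s}{Nh^d}}+\frac1{Nh^d}\Big\}\tag{8}$$

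for all $h=2^i\varepsilon^{1/s}\le1$ with $i\ge0$, and all $x$ in a grid of polynomial size. Take the grid so fine that $g$ varies by at most $1/n$ on a cell, and extend $\hat g_h$ by constants. Then (8) holds throughout $\mathcal B$. We condition on a first half-sample for which this is so.

For $i=0$ the right side of (8) is at most $g(x)/2+C\varepsilon$. With this bandwidth, $\hat U=\max(\hat g_h,0)+\varepsilon$ satisfies $\hat U\asymp U$.

Next choose at each $x$ a bandwidth with $h^s\asymp(\hat U/N)^{1/(2+r)}$. The last quantity lies between $\varepsilon$ and $\hat U$. The right side of (8) is therefore at most $\delta(x)=C_1(\hat U(x)/N)^{1/(2+r)}$ for a suitable constant $C_1$. With this second bandwidth put $v=\max(\hat g_h-\delta,0)$. On $\mathcal B$ we obtain

$$v\le g\le v+2\delta,\qquad v+\delta\asymp U,\qquad\omega(v,\delta)\asymp1/N.\tag{9}$$

Write $z=\hat U/n$. Then $z\le C/n$ and $\delta\asymp(z\log^2n)^{1/(2+r)}$.

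*Step 2: reduction to a cubic.* Choose $\gamma_1$ with $\gamma<\gamma_1<\min(\gamma_A,\kappa_3)$. A geometric mean of (A2) and (3), the latter with an exponent above $\gamma_1$, gives

$$|\Delta_\delta^4a(u,t)|\le Ct^{\eta'}\omega(u,\delta)^{\gamma_1}\tag{10}$$

for some $0<\eta'<\eta$. Let $V=f_\theta^{\eta'}|\sigma|$. Its $L^1$ and $L^2$ norms are bounded.

Let $\sum_{j=0}^3c_j(x)(u-v(x))^j$ interpolate $u\mapsto a(u,f_\theta(x))\sigma(x)$ at the points $v(x)+i\delta(x)$, $0\le i\le3$. The function $\omega$ decreases in $u$ and increases in $\delta$. Hence (6), (9) and (10) yield

$$\Big|\int_{\mathcal B}a(g,f_\theta)\sigma-\sum_{j=0}^3I_j\Big|\le CN^{-\gamma_1}\le Cn^{-\gamma},\qquad I_j=\int_{\mathcal B}c_j(g-v)^j.\tag{11}$$

We claim that, for $1\le j\le3$,

$$|c_j|\,z^{\kappa_j}\le CVn^{-\gamma'}\qquad\text{whenever }0<\gamma'\le\min(\gamma_1,\kappa_j).\tag{12}$$

Since $\kappa_j(2+r)>j$, there is a non-integer $\beta>0$ with

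$$j+(\gamma'-\kappa_j)(2+r)\le\beta\le\gamma'(2+r).$$

The quantity $c_j\delta^j$ is $\sigma$ times a fixed linear combination of $\Delta^i_\delta a(v,f_\theta)$, $j\le i\le3$. Apply Lemma 1 to $t^{-\eta'}a(\cdot,t)$, with exponents $\beta$ and $\gamma'$. Since $cz^{1/(2+r)}\le\delta\le1$, it gives

$$|c_j|\le CVU^{-\gamma'}\delta^{\min(0,\beta-j)}\le CVU^{-\gamma'}z^{\gamma'-\kappa_j}.$$

As $z/U\asymp1/n$, this proves (12).

*Step 3: estimation of the terms.* The term $I_0$ is known. Draw from the second half of the sample three disjoint subsamples whose sizes are independent Poisson variables of mean $n/12$. The chance of running out of data is exponentially small. We may thus treat the subsamples as independent Poisson processes. Let $\mu_1,\mu_2,\mu_3$ be their counting measures divided by $n/12$.

The estimator $\hat I_1=\int_{\mathcal B}c_1\,(d\mu_1-v\,dx)$ is unbiased, and its variance is at most $C\int_{\mathcal B}c_1^2z$.

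For $j=2,3$, define a variable bandwidth by $h(x)^s=z(x)^{\nu_j}$, and set

$$Y_i(x)=\int K_{h(x)}(x-y)\,\mu_i(dy)-v(x),\qquad W=c_jY_1\cdots Y_{j-1}1_{\mathcal B},$$

$$\hat I_j=j\int W\,(d\mu_j-v\,dx)-(j-1)\int WY_j\,dx .$$

By (7), $h^s=o(\delta)=o(U)$ uniformly on $\mathcal B$. Condition (G2) then gives $U(y)\asymp U(x)$ for $|x-y|\le2h(x)$. In particular, windows that overlap have comparable widths.

Put $e=g-v$ and $e_h=EY_i$. Then $|e-e_h|\le Ch^s$ and $|e|+|e_h|\le C\delta$. The mean of $\hat I_j$ is $\int_{\mathcal B}c_je_h^{j-1}\{je-(j-1)e_h\}$. We have the identities

$$e^2-e_h(2e-e_h)=(e-e_h)^2,\qquad e^3-e_h^2(3e-2e_h)=(e-e_h)^2(e+2e_h).$$

Together with (7), they give

$$|E\hat I_j-I_j|\le C\int_{\mathcal B}|c_j|h^{2s}\delta^{j-2}\le C(\log n)^{j-2}\int_{\mathcal B}|c_j|z^{\kappa_j}.\tag{13}$$

Turning to the variance, we have $EY_i^2\le C(\delta^2+z/h^d)\le Cz/h^d$, where the last step uses the strict inequality in (7). Condition on $\mu_1,\dots,\mu_{j-1}$. The random part of $\hat I_j$ is then $\int\{jW-(j-1)W^*\}\,d\mu_j$, where $W^*(y)=\int K_{h(x)}(x-y)W(x)\,dx$.

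Comparability of overlapping windows gives $\sup_y\int_{\mathcal B}|K_{h(x)}(x-y)|\,dx\le C$. The Cauchy-Schwarz inequality then yields $\int(W^*)^2g\le C\int W^2U$. Thus the conditional variance is at most $C\int W^2z$.

The conditional mean is $\int Z$, where $Z=W\{je-(j-1)e_h\}$. The variables $Z(x)$ and $Z(y)$ are independent unless their windows overlap. Hence $\operatorname{Var}\int Z\le C\int h^dEZ^2$. Adding the two contributions, and using $\delta^2\le Cz/h^d$ and (7), we find

$$\operatorname{Var}\hat I_j\le C\int_{\mathcal B}c_j^2\,h^d(z/h^d)^j=C\int_{\mathcal B}c_j^2z^{2\kappa_j}.\tag{14}$$

Now use (12), with $\gamma'=\gamma$ for $j=1,2$ and with $\gamma'=\gamma_1$ for $j=3$. By (13), (14) and the bound for $\hat I_1$, every $\hat I_j$ has mean squared error at most $Cn^{-2\gamma}$. The theorem follows from (11) and Lemma 2. □

For the converse we construct two families of densities which the data cannot tell apart, but whose estimating functions differ by a $k$th difference of $a$.

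Fix $k\ge2$. The *even list* contains each even $i\in\{0,\dots,k\}$ exactly $\binom ki$ times, and the *odd list* does the same for odd $i$. Both have length $2^{k-1}$. Their power sums agree up to order $k-1$, because $\Delta^k$ annihilates polynomials of that degree.

Take a smooth function on $[0,1]$ that rises from $0$ to $1$ over a length $1/4$, stays at $1$ over a length $l\in[0,1/2]$, falls to $0$ over a length $1/4$, and then vanishes. The flanks have a fixed shape, are flat at their ends, and have a Lipschitz $1/s$th power. Let $b$ be the $d$-fold tensor product of this function. If $G$ is continuous and $G(0)=0$, then $\int G(b)$ is a polynomial in $l$ of degree at most $d$, in which $l^d$ has coefficient $G(1)$. So $l$ can be chosen to make $|\int G(b)|\ge c|G(1)|$, where $c$ depends only on $d$.

For small $\delta$ put $h=C_k\delta^{1/s}$, and let $Q$ be a cube of side between $2^kh$ and $1$. Pack $Q$ with cells of side $h$. Group them into as many blocks of $2^{k-1}$ cells as possible, say $m$ blocks, so that $mh^d\asymp|Q|$. Let $b_i$ be $b$ rescaled to cell $i$.

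An *even labelling* $\xi$ assigns to the cells of each block the entries of the even list, in any order. Odd labellings are defined likewise. Put $S_\xi=\sum_i\xi_ib_i$. We take $C_k$ so large that $\delta S_\xi$ satisfies (G1) with constant $1$ and $(\delta S_\xi)^{1/s}$ is $1$-Lipschitz.

Given a continuous $F$, choose $l$ as above for $G(y)=\Delta^k_yF(0)$. For every even $\xi$ and odd $\xi'$ we then have

$$\Big|\int_Q\{F(S_\xi)-F(S_{\xi'})\}\Big|=mh^d\Big|\int G(b)\Big|\ge c\,|Q|\,|\Delta_1^kF(0)|.\tag{15}$$

The integral $\int S_\xi$ is the same for all labellings of either parity. Let $g_0\ge0$ equal a constant $u$ on $Q$, and have total mass such that each $g_\xi=g_0+\delta S_\xi$ is a density. Let $P_{\rm e}$ be the law of a sample of size $n$ from $g_\xi$, where $\xi$ is a uniformly random even labelling. Define $P_{\rm o}$ in the same way from odd labellings.

**Lemma 3.** *(a) If $n\le\omega(u,\delta)^{-(1-2/k)}$, then the total variation distance between $P_{\rm e}$ and $P_{\rm o}$ is at most $C\delta$.*

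*(b) If $k=2$ and $u>0$, then $\chi^2(P_{\rm e},P_{\rm o})\le\exp(Cn^2\delta^{4+r}/u^2)-1$.*

*Proof.* (a) Write $\omega=\omega(u,\delta)$. A Poisson process of intensity $2ng_\xi$ has at least $n$ points with a probability that exceeds $1/2$ and is free of $\xi$. On that event it supplies an i.i.d. sample. It therefore suffices to compare the two mixtures of Poisson processes, under which the blocks are independent.

On one block, let $\Lambda_\xi$ be the likelihood ratio with respect to the constant intensity $2n(u+\delta)$. Under that reference law, $E\Lambda_\xi\Lambda_{\xi'}=\exp\Gamma(\xi,\xi')$, where

$$\Gamma(\xi,\xi')=\frac{2n\delta^2}{u+\delta}\int_{\rm block}(S_\xi-1)(S_{\xi'}-1),\qquad|\Gamma|\le Cn\omega\le C\omega^{2/k}.$$

The power $\Gamma^j$ is a polynomial of degree at most $j$ in the labels $\xi$ of the block. Its average over all orderings of a list is a symmetric polynomial in the entries. It is therefore determined by the power sums of order at most $j$, and for $j<k$ it is the same for both lists.

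Expanding the exponential, we see that the squared $L^2$ distance between the two averaged likelihood ratios is at most

$$4\sum_{j\ge k}\frac{(C\omega^{2/k})^j}{j!}\le C\omega^2 .$$

Each block thus contributes at most $C\omega$ to the total variation distance. Finally, $m\le C\delta^{-r}$ and $\omega\le\delta^{1+r}$.

(b) This is the computation of Ingster (1987). The lists are $\{0,2\}$ and $\{1,1\}$, so there is a single odd density $g'$. On each block an even density equals $g'\pm\delta(b_1-b_2)$. Let $\tau=\int\delta^2(b_1-b_2)^2/g'\le2\delta^2h^d/u$. With independent random signs $\epsilon_i$,

$$1+\chi^2=E\Big(1+\tau\sum_{i\le m}\epsilon_i\Big)^n\le\cosh(n\tau)^m\le\exp(mn^2\tau^2/2).\qquad\square$$

We use the lemma in the usual way. Suppose that the total variation distance is at most $1/2$, and that $|\theta_g-\theta_{g'}|\ge\rho$ for all even $g$ and odd $g'$. An estimator defines a test between the two families, whose error probabilities sum to at least $1/2$. Its maximal risk is therefore at least $\rho/8$.

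Below, $\varphi$ is the standard normal density and $\mathcal N=\{\varphi(\cdot-\theta):|\theta|\le1\}$. We fix a smooth radial function $0\le\chi\le1$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, with $\chi^{1/s}$ and $(1-\chi)^{1/s}$ Lipschitz.

**Theorem 2.** *Let $D$ be regular.*

*(i) For large $L$, $R_n(\mathcal N,L)\ge cn^{-1/2}$.*

*(ii) If $D$ is not a Bregman divergence, there is a fixed regular one-parameter model $\mathcal F$ such that $R_n(\mathcal F,L)\ge cn^{-4s/(4s+d)}$ for large $L$.*

*(iii) If $0<\gamma\le\gamma_0$ and $R_n(L)=O(n^{-\gamma})$ for every $L$, then $\gamma\le\gamma_A$.*

*Proof.* In the model $\mathcal N$, condition (A1) shows that $\ell_\varphi$ has its unique minimum at $0$, with a positive definite Hessian. By the continuity noted after (2), condition (G3) holds with a fixed constant for all $g$ uniformly close enough to $\varphi$. Part (i) follows by comparing two normal densities whose means are $n^{-1/2}$ apart.

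For the other parts we construct a model that is constant in $x$ on a cube. Fix $M$, and let $0\le u\le M$ and $0<t\le M$. Take a smooth compactly supported $\psi$ with $\psi=1$ on the unit ball and $\int\psi\varphi=0$. Let $\varphi_\lambda$ be the density proportional to $\varphi e^{\lambda\psi}$.

Let $\Psi^0(\lambda,\theta)$ be the gradient in (2) for the true density $\varphi_\lambda$ and the model $\{\varphi_\theta\}$. By (A1), $\Psi^0(\lambda,\lambda)=0$ and $\partial_\theta\Psi^0(0,0)>0$. Fix $\theta_0,c_0>0$ such that $\partial_\theta\Psi^0\ge2c_0$ on $[-\theta_0,\theta_0]^2$.

For small $\zeta$, put $\chi_\zeta=\chi(\cdot/\zeta)$, and let $Q$ be a cube inscribed in the ball $|x|\le\zeta$. For $|\theta|\le\theta_0$, $|\lambda|\le\theta_0/2$ and small $\delta$, define

$$f_\theta\propto\{t\chi_\zeta+c'(1-\chi_\zeta)\varphi\}e^{\theta\psi},\qquad g=u\chi_\zeta+c''(1-\chi_\zeta)\varphi_\lambda+\delta S_\xi .$$

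Here $c'$ makes the expression in braces a density, and $c''$ makes $g$ a density.

Outside the ball $|x|\le2\zeta$, these densities agree with $\varphi_\theta$ and $\varphi_\lambda$ up to factors $1+O(\zeta^d)$. Inside it they are bounded. The score and its derivative differ from those of $\{\varphi_\theta\}$ by $O(\zeta^d)$. By (A2) and dominated convergence we can fix $\zeta$, depending on $M$ but not on $u,t,\lambda,k,\delta$ or $\xi$, so that

$$\Psi_g'\ge c_0,\qquad|\Psi_g-\Psi^0(\lambda,\cdot)|<c_0\theta_0,\qquad\sigma_0\ge\tfrac12\ \text{ on }Q.$$

It follows that $\Psi_g(-\theta_0)<0<\Psi_g(\theta_0)$, so (G3) holds. Using Remark 1, we conclude that the model is $L$-regular and that every such $g$ lies in $\mathcal G(\mathcal F,L)$, for some $L=L(M)$.

On $Q$ we have $f_0=t$, and $\sigma_0$ is constant. Thus $\Psi_g(0)$ depends on the labelling only through its parity. It is positive at $\lambda=-\theta_0/2$ and negative at $\lambda=\theta_0/2$. Choose $\lambda$ so that it vanishes for even labellings. Then $\theta_g=0$ for every even $g$. Apply (15) to $F(y)=a(u+\delta y,t)$. As $\Psi_{g'}$ is Lipschitz, every odd $g'$ satisfies

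$$|\theta_{g'}|\ge c|\Psi_{g'}(0)|\ge c|\Delta^k_\delta a(u,t)|.$$

Whenever $P_{\rm e}$ and $P_{\rm o}$ are within $1/2$ in total variation, we therefore have

$$R_n(\mathcal F,L)\ge c\,|\Delta_\delta^ka(u,t)|.\tag{16}$$

For (ii), choose $t$ such that $a(\cdot,t)$ is not affine, and $u_0,\delta_0>0$ with $\Delta^2_{\delta_0}a(u_0,t)\ne0$. With $j=\lfloor\delta_0/\delta\rfloor$,

$$\Delta^2_{j\delta}a(u_0,t)=\sum_{0\le i,i'<j}\Delta_\delta^2a(u_0+(i+i')\delta,\,t).$$

The left side stays away from zero as $\delta\to0$. Hence $|\Delta^2_\delta a(u,t)|\ge c\delta^2$ for some $u\in[u_0,u_0+2\delta_0]$. Take $\delta$ to be a small multiple of $n^{-2/(4+r)}$, and apply Lemma 3(b) and (16). The model does not depend on $u$ or $\delta$, so (ii) follows.

For (iii), let $0<\gamma'<\gamma$ be such that $\beta=\gamma'(2+r)$ is not an integer. Choose $k\ge4$ with $\gamma(1-2/k)\ge\gamma'$. Apply Lemma 3(a) and (16) with $n=\lfloor\omega(u,\delta)^{-(1-2/k)}\rfloor$. The assumed rate gives

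$$|\Delta^k_\delta a(u,t)|\le C_M\,\omega(u,\delta)^{\gamma'}$$

for $u,t\le M$ and small $\delta$. For the remaining $\delta\le1$ this holds because $a$ is bounded. Since $\gamma'<4/(4+r)$, we have $\beta<4$. Lemma 1 with $j=4$ now yields (3) with exponent $\gamma'$. Letting $\gamma'$ increase to $\gamma$ proves (iii). □

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Formula (1) holds for every regular divergence and all $s$ and $d$. If $D$ is not a Bregman divergence and $\gamma_A>\gamma_0$, then $R_n(L)\asymp n^{-\gamma_0}$ for large $L$. For any fixed $s<d/4$, we have $R_n(L)=O(n^{-1/2})$ for every $L$ if and only if $D$ is a Bregman divergence.*

The model used in Theorem 2(iii) may change with $n$, and Theorem 1 uses (G2). Our last theorem removes both qualifications for the most familiar robust divergences.

**Theorem 3.** *Let $D$ be either the $S$-divergence (4) with $p<1$, or a regular disparity. In the second case put $p=1$.*

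*(i) In the normal location model, for large $L$ and every $\gamma>ps/(s+d)$,*

$$R_n(\mathcal N,L)\ge c\,(n^{-1/2}+n^{-\gamma}).$$

*(ii) In the disparity case assume also (5). Then, for every $L$ and every $0<\gamma<ps/(s+d)$,*

$$R_n(L)\le C\,(n^{-1/2}+n^{-\gamma}).$$

*This bound remains true when (G2) is removed from the definition of the risk.*

*Proof.* (i) The term $n^{-1/2}$ comes from Theorem 2(i). Fix $k>2$. We specify $u$, $t$, a scale $\kappa$ and a function $F$ in terms of a small $\delta$.

For a disparity, (A2) with $u=1$ gives $H(y)=O(y^{1-\eta})$ as $y\to\infty$, and (A1) shows that $H$ is not constant. So $H$ is not a polynomial, and $\Delta^k_{y_1}H(y_0)\ne0$ for some $y_0,y_1>0$. Put

$$t=\delta/y_1,\qquad u=y_0t,\qquad\kappa=t,\qquad F(y)=H(y_0+y_1y)-H(y_0).$$

For (4), put

$$t=\delta^{1/k},\qquad u=\delta,\qquad\kappa=\delta^pt^q,\qquad F(y)=\tfrac{p+q}p\{1-(1+y)^p\}.$$

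In both cases $\Delta_1^kF(0)\neq0$. If $\delta\to0$ and $t'/t\to1$, then uniformly in $0\le y\le k$,

$$a(u+\delta y,t')-a(u,t')=\kappa\{F(y)+o(1)\}.\tag{17}$$

Let $x_t=(\varrho,0,\dots,0)$, with $\varrho>0$, satisfy $\varphi(x_t)=t$. Then $\varrho^2\asymp\log(1/\delta)$. Let $Q$ be the cube with centre $x_t$ and side $\varrho^{-2}$, and put $\chi_t=\chi(\cdot-x_t)$. Consider the densities

$$g=u\chi_t+c''(1-\chi_t)\varphi+\delta S_\xi .$$

They converge uniformly to $\varphi$ as $\delta\to0$. For small $\delta$ they lie in $\mathcal G(\mathcal N,L)$, with $L$ independent of $k$, and $\theta_g\to0$.

By symmetry, $\Psi_{c''\varphi}(0)=0$. The function $g$ differs from $c''\varphi$ only on the support of $\chi_t$, where $\varphi\le t^{1/2}$. Hence (A2) and (G3) give

$$|\theta_g|\le L|\Psi_g(0)|\le C\varrho\,t^{\eta/2}.$$

Uniformly on $Q$, therefore, $f_{\theta_g}=t(1+o(1))$, and the first coordinate of $\sigma_{\theta_g}$ is $\varrho(1+o(1))$. An even density $g$ and an odd density $g'$ differ only on $Q$. By (15) and (17),

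$$C|\theta_g-\theta_{g'}|\ge|\Psi_{g'}(\theta_g)-\Psi_g(\theta_g)|\ge c\,\varrho\,\kappa\,|Q|.$$

Given $n$, choose $\delta$ so that $n=\omega(u,\delta)^{-(1-2/k)}$. Since $\omega(u,\delta)\asymp\delta^{1+r}$, this means $\delta\asymp n^{-1/\{(1+r)(1-2/k)\}}$. Lemma 3(a) gives $R_n(\mathcal N,L)\ge c\kappa(\log n)^{-d}$. As $k$ grows, the exponent of $1/n$ in $\kappa$ tends to $p/(1+r)=ps/(s+d)$. A sufficiently large fixed $k$ proves (i).

(ii) Put $\varepsilon=n^{-1/(1+r)}$. Let $\mathcal B$ be the ball $|x|\le\log^2n$, and let $\Lambda$ denote a quantity bounded by a power of $\log n$. The densities satisfying (G1) have an $\varepsilon$-net in the uniform norm on $\mathcal B$ whose log-cardinality is at most $C|\mathcal B|\varepsilon^{-r}=Cn|\mathcal B|\varepsilon$ (Kolmogorov and Tikhomirov, 1961). Collapse the complement of $\mathcal B$ to a point. Some member of the net is then within squared Hellinger distance $2|\mathcal B|\varepsilon$ of the true law.

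We use the following form of selection by robust tests (Birgé, 2006). Given at most $e^{n\rho}$ laws, one of which is within squared Hellinger distance $\rho$ of the truth, a sample of size $n$ selects one within squared distance $C\rho$, with probability at least $1-Ce^{-n\rho}$. Apply this to the first half of the sample, and add $\varepsilon$ to the selected density. With probability $1-O(1/n)$, the result $\bar g$ satisfies

$$\varepsilon\le\bar g\le L+1,\qquad\int_{\mathcal B}(\sqrt g-\sqrt{\bar g})^2\le\Lambda\varepsilon.$$

For bounded $u,\bar u,t$ with $\bar u\ge\varepsilon$, both kinds of divergence satisfy

$$|a(u,t)-a(\bar u,t)-(u-\bar u)\partial_ua(\bar u,t)|\le C\varepsilon^{p-1}(\sqrt u-\sqrt{\bar u})^2,\tag{18}$$

$$|\partial_ua(\bar u,t)|\le C\varepsilon^{p-1},\qquad\bar u\,|\partial_ua(\bar u,t)|^2\le C(1+\varepsilon^{2p-1})\,t^{\eta'}\tag{19}$$

for some $\eta'>0$. For (4), the bounds (19) are immediate, and (18) follows from $|y^p-1-p(y-1)|\le C(\sqrt y-1)^2$. For a smooth disparity, (5) gives $|\partial_ua|\le Ct/(t+u)$ and $|\partial_u^2a|\le C/u$. The first of these gives (19). It also gives (18) when $u/\bar u\notin[1/2,2]$, and Taylor's theorem covers the remaining range.

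Let $w=1_{\mathcal B}\,\partial_ua(\bar g,f_\theta)\,\sigma_\theta$. Estimate $\Psi_g(\theta)$ by

$$\int_{\mathcal B}\{a(\bar g,f_\theta)\sigma_\theta-w\bar g\}\,dx$$

plus the mean of $w$ over the second half of the sample, and truncate as before. By (18), the conditional bias is at most $\Lambda\varepsilon^p$. Since $g\le2\bar g+2(\sqrt g-\sqrt{\bar g})^2$, the bounds (19) show that the conditional variance is at most

$$\frac Cn\int|w|^2g\le\frac{C+\Lambda\varepsilon^{2p-1}}n\le\frac Cn+\Lambda\varepsilon^{2p}.$$

Lemma 2 completes the proof, and (G2) has not been used. □

We end with three comments on these results.

*Remark 2.* The three terms of (1) have different origins. The first is sampling error, and the second arises from any curvature of the estimating function in $g$. The third measures how far that function is from a cubic at the resolution to which $g$ can be estimated. For a regular disparity this distance is large in the tails of the model, where $g/f_\theta$ cannot be estimated at all. This is why the threshold is at least $d$, although the theory for densities bounded away from zero suggests $d/4$. The Hellinger distance loses more because $\sqrt u$ is singular at zero. Its familiar sensitivity to inliers (Lindsay, 1994) thus limits every estimator of its target.

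*Remark 3.* The lower bounds concern risk that is uniform in $g$. They do not conflict with limit theorems at a fixed density, such as those of Beran (1977). However, the least favourable densities in Theorem 3(i) converge to $\varphi$ uniformly and in total variation. The bound therefore persists in every fixed neighbourhood of the normal density, however small, in either metric.

*Remark 4.* When $\gamma_A\le\gamma_0$ we have determined the exponent of the risk, but not its logarithmic factors. Our estimators use $s$ and $L$ and were designed for the proofs. We have not studied adaptation to these constants, limit distributions or computation. For $s>2$ we do not know whether (G2) can be removed outside the cases of Theorem 3(ii).
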